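\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\mB{\bar{\mathcal{B}}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\def\MSD{\mathrm{MSD}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Must the Nodes Send the Same Entries?\\
Partial Diffusion Kalman Filtering with Mismatched Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the partial diffusion Kalman filter (PDKF), each node runs its own Kalman filter and broadcasts only some entries of its estimate. We ask whether different nodes may choose these entries differently. We work with the state model $x_{i+1}=fx_i+n_i$, with scalar $0<f<1$ and white isotropic noise, for which isolated filters and full diffusion are always stable. The network is strongly connected, has positive self-weights, and no node withholds an entry forever. We prove that a sequential rule, or a stochastic rule with equal budgets, is mean-square stable for all $f$ and all time-invariant sensors if and only if, at every instant, each entry has the same probability of being sent at all nodes. Thus a single round-robin counter that is one step late can make the filter diverge, on every such network. For almost all combination weights, the criterion extends to all periodic rules with equal budgets. Near almost every configuration of aligned sensors, and for $f$ close to one, divergence occurs in a whole half-space of perturbation directions. The same effect can be beneficial. For sensors misaligned by $\eps$ and $f=1-\eps^2$, full diffusion has mean-square deviation of order $\eps^{-2}$, and we give conditions under which a mismatched rule attains the centralized order $\eps^{-1}$.
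\end{abstract}

\section{Introduction}
We study a network whose nodes track the state of one linear system from noisy local measurements. In diffusion Kalman filtering \cite{CS}, the nodes alternate a measurement update with an averaging of neighboring estimates. Partial diffusion, developed for least-mean-square (LMS) estimation in \cite{AWHD}, saves bandwidth by transmitting only $L$ of the $M$ entries of each estimate. A receiver fills the gaps with its own entries. Vahidpour \emph{et al.} \cite{PDKF} combined this step with stand-alone Kalman gains to obtain the PDKF; see also \cite{PDKF2}. They choose the entries either sequentially or at random.

Every node of the PDKF has its own selection matrix, although the sequential rule displayed in \cite{PDKF} is the same at all nodes. Nodes that start their counters at different times, or favor different entries, do not follow a common rule. Does this matter? Previous studies suggest that it should not. Diffusion LMS is stable in the mean whenever the isolated filters are, even with random combination weights \cite{SZ}. The convergence statement in \cite[Lemma~1]{PDKF} is argued from stability of the state matrix and convergence of the local filters. The analysis in \cite[Sec.~III-C]{PDRLS} assigns probability $L/M$ to every entry under both schemes, so it cannot see a difference between the schedules of two nodes.

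In decentralized learning, the general guarantee of \cite{Mosaic} concerns fragments that are mixed by identically distributed matrices. The closest treatment of uncoordinated selection is \cite{NSSN}, where it is observed that each block then has its own communication graph. Convergence is obtained there for a different algorithm, with additional push-sum and gradient-tracking variables. We know of no characterization of the rules that partial diffusion itself tolerates.

In this paper we give one for the state matrix $fI$, $0<f<1$, with isotropic state noise. This model isolates the question, since it is always stable with no sharing and with full sharing. Call a rule \emph{matched} if the expected selection matrix at each instant is the same at all nodes, and \emph{safe} if the mean-square deviation (MSD) is bounded for all $f$ and all time-invariant sensors. Under Assumption~\ref{as1} below, our contributions are the following.
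\begin{enumerate}[(i)]
\item On every network, a sequential rule, or a stochastic rule with equal budgets, is safe if and only if it is matched (Theorem~\ref{th1}). Independent uniform draws are therefore safe, and round-robin schedules that are out of step never are. Scalar sensors suffice for divergence.
\item For almost all weights, the same criterion holds for any periodic rule with equal budgets.
\item For these mismatched rules and almost every set of aligned sensors, an open half-space of tilt directions causes exponential divergence when the tilt $\eps$ is small and $f=1-\eps^2$.
\item In that regime all matched rules, including full diffusion, have MSD of order $\eps^{-2}$. For sufficiently accurate sensors of rank $M-1$, the mismatched rules in (iii) attain the centralized order $\eps^{-1}$ on the opposite half-space. For any rank, almost every tilt admits a rule that attains this order with one entry per instant, provided that the nominally unobserved subspace contains no coordinate axis and has dimension below the number of nodes (Theorem~\ref{th2}).
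\end{enumerate}

Sufficiency in (i) is the usual convexity argument for diffusion; the work lies in necessity. Under mismatch, the long-run influence of a node differs from one entry to another. Sensors that pull the estimate in opposite directions then also push it sideways, along a direction that they hardly observe. This drift is of order $\eps$, whereas the restoring force is of order $\eps^2$. A related loss of symmetry causes nonconvergence with unmatched backprojectors in tomography \cite{DHHR}. We measure influence by Kolmogorov's absolute probability sequences, whose use in averaging is developed in \cite{TN}.

Section~II describes the algorithm and the rules. Section~III contains the analysis; each result is stated after the derivation that proves it. Section~IV solves a two-node example, and Section~V concludes.

\textit{Notation}: $\one$ is the all-ones vector, $\otimes$ the Kronecker product, and $\col$ and $\diag$ denote vertical and diagonal stacking. A matrix is stochastic if it is nonnegative with unit row sums, and Hurwitz if its eigenvalues have negative real parts. Scalar functions act on symmetric matrices through their eigenvalues. Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on everything except the small parameter.

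\section{Algorithm Description}
\subsection{Partial Diffusion Kalman Filter}
There are $N\ge2$ nodes and the state has $M\ge2$ entries. The data obey
\begin{equation}
x_{i+1}=fx_i+n_i,\qquad y_{k,i}=H_kx_i+v_{k,i},\qquad 0<f<1 .
\end{equation}
Starting from $\hat x_{k,-1}=0$, node $k$ computes \cite{PDKF}
\begin{align}
\psi_{k,i}&=f\hat x_{k,i-1}+K_{k,i}(y_{k,i}-fH_k\hat x_{k,i-1}),\\
\hat x_{k,i}&=\psi_{k,i}+\sum_{l\ne k}c_{lk}T_{l,i}(\psi_{l,i}-\psi_{k,i}).\label{comb}
\end{align}
The diagonal zero-one matrix $T_{l,i}$ marks the entries sent by node $l$. By \emph{full diffusion} we mean $T_{l,i}=I$; measurements are never exchanged. The gains are those of the isolated filters: $\Sigma_{k,0}=I$ and
\[
K_{k,i}=\Sigma_{k,i}H_k^T(I+H_k\Sigma_{k,i}H_k^T)^{-1},\quad
A_{k,i}=I-K_{k,i}H_k,\quad \Sigma_{k,i+1}=f^2A_{k,i}\Sigma_{k,i}+I .
\]

\begin{assumption}\label{as1}\
\begin{enumerate}[(i)]
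\item The vectors $x_0$, $n_i$, $v_{k,i}$ are zero-mean and mutually uncorrelated, with identity covariances.
\item The matrix $C$ with entries $C_{kl}=c_{lk}$ is stochastic and irreducible, and $c_{kk}>0$ for all $k$.
\item The tuples $(T_{1,i},\dots,T_{N,i})$ are independent over time and independent of the signals. Their law has period $\Omega$ in $i$. Every node sends every entry with positive probability in each period.
\end{enumerate}
\end{assumption}

Other positive definite measurement covariances can be absorbed into $H_k$. By induction, $\Sigma_{k,i}$ is a function of $H_k^TH_k$. On an eigenspace with eigenvalue $s$, it follows the contraction $z\mapsto1+f^2z/(1+sz)$, and $A_{k,i}$ equals $1/(1+sz)$. Hence $A_{k,i}$ is symmetric, satisfies $0\prec A_{k,i}\preceq I$, and is the identity on $\ker H_k$. The limits as $i\to\infty$ are
\begin{equation}\label{gain}
A_k=\alpha(H_k^TH_k),\qquad K_k=H_k^T\beta(H_kH_k^T),
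\end{equation}
where $\alpha(s)$ is the smaller root of
\begin{equation}\label{alpha}
(1-\alpha)(1-f^2\alpha)=s\alpha
\end{equation}
and $\beta=\alpha/(1-f^2\alpha)$ is the limiting filtered variance. For $s>0$ both functions are analytic in $(s,f)$, also at $f=1$. Moreover, $\alpha$ maps $(0,\infty)$ onto $(0,1)$, and $\alpha(s)\le1/(1+s)$.

\subsection{Entry Selection Method}
Let $p_i^{(m)}\in[0,1]^N$ list the probabilities with which the nodes send entry $m$ at time $i$. The rule is \emph{matched} if every $p_i^{(m)}$ is a multiple of $\one$, and \emph{mismatched} otherwise. It has \emph{equal budgets} if $\sum_mp_i^{(m)}=L\one$ for some $L$ and all $i$. We consider three classes.
\begin{enumerate}[(i)]
\item \emph{Sequential}: each node has its own ordered partition of the entries into $\Omega\ge2$ nonempty blocks, and sends the blocks cyclically. This includes a common cycle with different phases.
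\item \emph{Stochastic}: $\Omega=1$ and the budgets are equal.
\item \emph{General periodic}: $\Omega$ is arbitrary and the budgets are equal. This includes sliding windows and pseudorandom schedules.
\end{enumerate}

\section{Performance Analysis}
\subsection{Network Update Equation}
Put $\tilde x_i=\col(x_i-\hat x_{k,i})$, $\cA_i=\diag(A_{k,i})$, $\mathcal K_i=\diag(K_{k,i})$ and $v_i=\col(v_{k,i})$. Let $\cB_i$ be the matrix of \eqref{comb} and $\mB_i=\E\cB_i$. With $\tilde x_{-1}=0$ and $n_{-1}=x_0$,
\begin{equation}\label{err}
\tilde x_i=\cB_i\bigl[\cA_i(f\tilde x_{i-1}+\one\otimes n_{i-1})-\mathcal K_iv_i\bigr].
\end{equation}
We define $\MSD=\limsup_i\E\|\tilde x_i\|^2/N$, and say that the filter \emph{diverges} if $\E\|\tilde x_i\|^2$ grows exponentially. Given the selections, the contributions of different noise terms are uncorrelated. Jensen's inequality therefore gives, for every unit vector $u$,
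\begin{equation}\label{low}
\E\|\tilde x_i\|^2\ge\sum_{j=0}^if^{2(i-j)}
\bigl\|\mB_i\cA_i\cdots\mB_j\cA_j(\one\otimes u)\bigr\|^2 .
\end{equation}

The matrix $\cB_i$ acts on the $N$ copies of entry $m$ by a stochastic matrix $\hat W_i^{(m)}$ with positive diagonal. Its mean is
\begin{equation}
W_i^{(m)}=I+\Lambda_i^{(m)},\qquad
\Lambda_i^{(m)}=C\diag(p_i^{(m)})-\diag(Cp_i^{(m)}).
\end{equation}
Let $\pi$ be the positive probability vector with $\pi^TC=\pi^T$. The $k$th entry of $\pi^T\Lambda_i^{(m)}$ is $\pi_k[(I-C)p_i^{(m)}]_k$. Consequently,
\begin{align}
\text{the rule is matched}&\iff\pi^T\Lambda_i^{(m)}=0\text{ for all }i,m,\label{match}\\
\text{equal budgets}&\implies\textstyle\sum_m\Lambda_i^{(m)}=L(C-I).\label{budget}
\end{align}

Write $\|x\|_\pi^2=\sum_k\pi_k\|x_k\|^2$ for a network vector with blocks $x_k$. If the rule is matched, convexity of the square, applied entry by entry, and \eqref{match} give
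\begin{equation}\label{jensen}
\|\mB_ix\|_\pi^2\le\E\|\cB_ix\|_\pi^2\le\|x\|_\pi^2 .
\end{equation}
By \eqref{err}, $\E\|\tilde x_i\|_\pi^2\le f^2\E\|\tilde x_{i-1}\|_\pi^2+M+\max_k\tr(K_{k,i}K_{k,i}^T)$. This proves the easy half of the criterion.

\begin{lem}\label{safe}
Under Assumption~\ref{as1}, every matched rule is safe, and
\[
\MSD\le\frac{M+\max_k\tr(K_kK_k^T)}{N(1-f^2)\min_k\pi_k}.
\]
\end{lem}

\subsection{Assumptions on the Sensors}
For the converse we examine sensors that all look in nearly the same directions, as linearized range sensors do when the target is far away.

\begin{assumption}\label{as2}
The sensor matrices are $H_k+\eps E_k\in\R^{P\times M}$, where $1\le P<M$, and $f=1-\eps^2$. The \emph{nominal sensors} $H_k$ have rank $P$ and a common kernel, the \emph{blind subspace}, of dimension $r=M-P$. The \emph{tilt} $E=(E_1,\dots,E_N)$ is fixed, and $\eps\downarrow0$.
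\end{assumption}

Let the columns of $U\in\R^{M\times r}$ be a basis of the blind subspace, and put $\cU=\one\otimes U$. Apart from a null set of blind subspaces, we can write
\begin{equation}\label{chart}
H_k=J_kV^T,\qquad V=\col(I_P,\Gamma),\qquad U=\col(-\Gamma^T,I_r),
\end{equation}
with $J_k$ invertible. ``Almost all nominal sensors'' refers to Lebesgue measure on $(\Gamma,J_1,\dots,J_N)$. This notion does not depend on the ordering of the entries.

We use one standard perturbation fact \cite[Ch.~II]{Kato}. Let $Q(\eps)$ be an analytic matrix, and let $1$ be a semisimple eigenvalue of $Q(0)$, with right and left eigenvector matrices $R$ and $Y$ such that $Y^TR=I$. Then an analytic change of coordinates brings $Q(\eps)$ to the form
\begin{equation}\label{kato}
\diag\bigl(I+\eps Y^TQ'(0)R+O(\eps^2),\ Q_2(\eps)\bigr),
\end{equation}
where $Q_2(0)$ carries the other eigenvalues of $Q(0)$. The first block of coordinates of $x$ is $(Y^T+O(\eps))x$.

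\subsection{Mean Performance}\label{mean}
Let $\cA(\eps)=\diag(A_k)$ be the limit \eqref{gain} under Assumption~\ref{as2}. It is analytic at $\eps=0$. Write $\cA=\cA(0)$ and let $K_k$ now denote the gains at $\eps=0$. Since $H_kU=0$,
\begin{equation}
\cA(\eps)\cU=\cU+\eps G+O(\eps^2),\qquad G=-\col(K_kE_kU).
\end{equation}
The limiting transition matrix over one period, and its mean, are
\[
\Xi(\eps)=f^\Omega\cB_{\Omega-1}\cA(\eps)\cdots\cB_0\cA(\eps),\qquad\Phi(\eps)=\E\,\Xi(\eps).
\]
Every realization of $\Xi(0)$ fixes $\cU$. We call the nominal sensors \emph{regular} if the eigenvalue $1$ of $\Phi(0)$ has algebraic multiplicity exactly $r$. In that case let $Y^T\Phi(0)=Y^T$ and $Y^T\cU=I$, and define the \emph{drift matrix}
\[
D=\Omega^{-1}Y^T\Phi'(0)\cU\in\R^{r\times r}.
\]
It is linear in the tilt, and a change of the basis $U$ changes it by a similarity.

To compute $D$, we look for a periodic solution $X_i\in\R^{NM\times r}$ of
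\begin{equation}\label{cell}
X_{i+1}+\cU D=\mB_i(\cA X_i+G),\qquad\cU^TX_0=0 .
\end{equation}
Iteration over one period turns this into
\begin{equation}\label{border}
\begin{bmatrix}I-\Phi(0)&\Omega\,\cU\\ \cU^T&0\end{bmatrix}
\begin{bmatrix}X_0\\D\end{bmatrix}=\begin{bmatrix}\Phi'(0)\cU\\0\end{bmatrix}.
\end{equation}
The square matrix is invertible exactly when $I-\Phi(0)$ is invertible modulo the range of $\cU$, that is, for regular sensors. Multiplying the first row by $Y^T$ shows that the solution $D$ is the drift matrix.

Suppose that $D$ has an eigenvalue with positive real part, and fix a small $\eps>0$. By \eqref{kato}, $\Phi=\Phi(\eps)$ has an eigenvalue of modulus greater than one, with a left eigenvector that does not annihilate $\cU$. Decompose $x=x_++x_-$ along the spectral subspaces for moduli $>1$ and $\le1$. Then $(\one\otimes u)_+\ne0$ for some unit vector $u$.

We must still account for the transient gains. Choose norms with $\|\Phi x_+\|\ge\rho_+\|x_+\|$ and $\|\Phi x_-\|\le\rho_-\|x_-\|$, where $1<\rho_-<\rho_+$. Choose $c>0$ so that the cone $\|x_-\|\le c\|x_+\|$ contains $\one\otimes u$. Every matrix close enough to $\Phi$ preserves this cone and multiplies $\|x_+\|$ on it by at least $\rho_-$. The actual mean period matrices converge to $\Phi$. Hence the term of \eqref{low} indexed by a fixed, large multiple $j$ of $\Omega$ grows exponentially at the ends of periods. It also does so in between, because the one-step matrices are bounded. We have shown the following.

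\begin{lem}\label{div}
Under Assumptions~\ref{as1} and \ref{as2}, suppose that the nominal sensors are regular and $\tr D>0$. Then the PDKF diverges for all sufficiently small $\eps>0$.
\end{lem}

\subsection{The Drift of a Mismatched Rule}
We now prove that mismatch produces a nonzero drift. The difficulty is that the sensors are constant, whereas the mismatch may vanish on average over a period, as it always does for sequential rules.

The product $W_{\Omega-1}^{(m)}\cdots W_0^{(m)}$ is irreducible with positive diagonal, hence primitive. Thus there is a unique $\Omega$-periodic sequence of probability vectors with
\begin{equation}\label{abs}
(\sigma_{i+1}^{(m)})^TW_i^{(m)}=(\sigma_i^{(m)})^T ,
\end{equation}
and these vectors are positive. For a pair of entries $(m,m')$, abbreviate $W_i=W_i^{(m)}$ and $\sigma_i=\sigma_i^{(m')}$, and put
\[
g_i^T=\sigma_i^T-\sigma_{i+1}^TW_i=\sigma_{i+1}^T(W_i^{(m')}-W_i).
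\]
For $t\in[0,1)^N$, $\Upsilon=\diag(t)$ and $\theta\in\R^N$, let $\phi_i$ be the unique periodic solution of the recursion below, and define a test function $\chi$:
\begin{equation}\label{test}
\phi_{i+1}=\Upsilon W_i\phi_i+(I-\Upsilon)\theta,\qquad
\chi_{m,m'}(t,\theta)=\sum_ig_i^T\phi_i .
\end{equation}
Here and below, sums over $i$ run over one period. Note that $\chi_{m,m}=0$.

\subsubsection{From the test function to the drift}
Suppose that $\chi_{m,m'}(t,\theta)\ne0$. Order the entries so that $m$ is among the first $P$ and $m'$ among the last $r$. In the coordinates \eqref{chart},
\[
A_k=I-VZ_kV^T,\qquad G=\col(VF_k),
\]
where $Z_k$ is symmetric and $E_k\mapsto F_k$ is a linear map onto $\R^{P\times r}$. By \eqref{border}, $\tr D$ is a linear form in the $F_k$ whose coefficients are rational functions of $(\Gamma,Z_1,\dots,Z_N)$. To show that they are not all zero, we may evaluate them at any symmetric $Z_k$.

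Let $\Gamma$ have the single nonzero entry $\gamma$, in position $(m',m)$. Let $Z_k$ be diagonal, with $1-t_k$ in position $m$ and ones elsewhere. Let $F_k$ have the entry $(1-t_k)\theta_k$ in position $(m,m')$ and zeros elsewhere. At $\gamma=0$, the matrix $\Phi(0)$ splits over the entries into $P$ strict contractions in the maximum norm and $r$ primitive stochastic matrices. Hence \eqref{border} is invertible for small $\gamma$, and its solution is analytic in $\gamma$.

The entries other than $m,m'$ are decoupled and unforced. So only column $m'$ of $X_i$ can be nonzero, and $d=D_{m'm'}$ equals $\tr D$. If $\xi_i,\eta_i\in\R^N$ collect entries $m,m'$ of that column, \eqref{cell} reads
\[
\xi_{i+1}-\gamma d\one=W_i(\xi_i+\nu_i),\qquad
\eta_{i+1}+d\one=W_i^{(m')}(\eta_i+\gamma\nu_i),
\]
where $\nu_i=(I-\Upsilon)(\theta-\xi_i-\gamma\eta_i)$. Multiply the second equation by $\sigma_{i+1}^T$ and sum over $i$. The terms in $\eta_i$ cancel, leaving $\Omega d=\gamma\sum_i\sigma_i^T\nu_i$. At $\gamma=0$ the first equation gives $\xi_i+\nu_i=\phi_i$ and $\nu_i=\phi_i-W_{i-1}\phi_{i-1}$. Therefore
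\begin{equation}
\Omega\tr D=\gamma\,\chi_{m,m'}(t,\theta)+O(\gamma^2).
\end{equation}

It follows that, outside the zero set of a nonzero polynomial in $(\Gamma,Z_1,\dots,Z_N)$, the system is regular and $\tr D$ is a nonzero linear form. The map $(\Gamma,J_k)\mapsto(\Gamma,Z_k)$ is analytic. On each connected component of its domain, its image is the open set $\{0\prec Z_k\prec(V^TV)^{-1}\}$, because $\alpha$ maps onto $(0,1)$. The polynomial thus pulls back to a nonzero analytic function, whose zero set is null.

\begin{lem}\label{red}
If some $\chi_{m,m'}$ is not identically zero, then for each $P$ almost all nominal sensors are regular and make $\tr D$ a nonzero linear function of the tilt.
\end{lem}

\subsubsection{Sequential and stochastic rules}
Suppose first that $g_i=0$ for all $i$ and all pairs. Then one sequence $\sigma_i$ satisfies \eqref{abs} for every $m$. We show that the rule is matched.

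For a stochastic rule, $\sigma^T\Lambda^{(m)}=0$ for all $m$. Then \eqref{budget} gives $\sigma=\pi$, and \eqref{match} applies.

For a sequential rule, suppose that node $k$ withholds entry $m$ at time $i$. Column $k$ of $W_i^{(m)}$ vanishes off the diagonal, so
\[
\sigma_{k,i}=\sigma_{k,i+1}(W_i^{(m)})_{kk}\le\sigma_{k,i+1}.
\]
Every node withholds some entry, and both vectors sum to one, so $\sigma_i=\sigma_{i+1}$. Hence $(W_i^{(m)})_{kk}=1$ whenever $k$ withholds $m$, which means that every node heard by $k$ withholds $m$ too. By irreducibility all nodes do, and the rule is matched.

For a mismatched rule we can therefore fix a pair $(m,m')$ and a node $k$ such that $g_{k,i}\ne0$ for some $i$. Choose $l\ne k$ with $c_{lk}>0$. Let $\theta$ be the $l$th unit vector, let $t_k=z$, and set the other entries of $t$ to zero. Then $\phi_i$ agrees with $\theta$ outside node $k$, and
\[
\phi_{k,i+1}=z\bigl[(W_i)_{kk}\phi_{k,i}+(W_i)_{kl}\bigr].
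\]
In both classes, $(W_i)_{kl}$ is positive at exactly one instant $j$ of the period. Hence $\phi_{k,j+n}=w_nz^n/(1-wz^\Omega)$ for $1\le n\le\Omega$, where $w=\prod_i(W_i)_{kk}$ and the $w_n$ are positive constants. It follows that
\begin{equation}
\chi_{m,m'}=\sum_ig_{l,i}+\frac{\sum_{n=1}^\Omega w_ng_{k,j+n}z^n}{1-wz^\Omega}.
\end{equation}
The fraction vanishes at $z=0$, but not identically. Thus $\chi_{m,m'}\not\equiv0$: the memory of a single local filter separates the instants of the period.

\subsubsection{General periodic rules}
An entry may now be sent several times per period, and we use the memories along a path instead. Replace $C$ by $I+\kappa(C-I)$, $0<\kappa\le1$, so that $W_i^{(m)}=I+\kappa\Lambda_i^{(m)}$. We claim that, for a mismatched rule, all test functions vanish identically for only finitely many $\kappa$. Their Taylor coefficients in $(t,\theta)$ are rational in $\kappa$. If the claim fails, they therefore vanish for every $\kappa$, and we derive a contradiction as $\kappa\to0$.

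By \eqref{abs}, $\sigma_{i+1}^{(m')}-\sigma_i^{(m')}=O(\kappa)$ and $\sum_i(\sigma_{i+1}^{(m')})^T\Lambda_i^{(m')}=0$. So $\sigma_i^{(m')}$ tends to the unique probability vector that annihilates $\sum_i\Lambda_i^{(m')}$ from the left. Setting $t=0$ in \eqref{test} gives $\sum_ig_i=0$, so this limit also annihilates $\sum_i\Lambda_i^{(m)}$ for every $m$. By \eqref{budget} it equals $\pi$. Using \eqref{budget} again,
\[
\frac1{M\kappa}\sum_{m'}g_i^T\longrightarrow\bar g_i^T:=-\pi^T\Lambda_i^{(m)} .
\]
By \eqref{match} we can fix $m$ so that $\bar g_i$ is not always zero. Write $\Lambda_i=\Lambda_i^{(m)}$.

Solving the recursion in \eqref{test} gives
\[
\phi_i=\theta+\kappa\sum_{n\ge1}(\Upsilon W_{i-1})\cdots(\Upsilon W_{i-n+1})\Upsilon\Lambda_{i-n}\theta .
\]
Expand the products over walks. Each visit to node $k$ contributes a factor $t_k$, each move a factor $\kappa$ times an off-diagonal entry of some $\Lambda_i$, and each stay a factor $1+O(\kappa)$. Fix a set $S$ of $q+1$ nodes and exponents $n_k\ge1$, $k\in S$. Take the coefficient of $\prod_{k\in S}t_k^{n_k}$ in $M^{-1}\kappa^{-q-2}\sum_{m'}\chi_{m,m'}$. Only walks with exactly $q$ moves survive in the limit, so
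\[
0=\sum_{(k_0,\dots,k_q)}\sum_i\bar g_{k_0,i}
(\Lambda_{i_1})_{k_0k_1}\cdots(\Lambda_{i_q})_{k_{q-1}k_q}(\Lambda_{i_{q+1}}\theta)_{k_q}.
\]
The outer sum is over the orderings of $S$, and $i_j=i-n_{k_0}-\dots-n_{k_{j-1}}$. Multiply by $\zeta^{\sum n_k}=\zeta^{i-i_{q+1}}$, where $\zeta^\Omega=1$, and sum over $1\le n_k\le\Omega$. The indices $i,i_1,\dots,i_{q+1}$ then range independently modulo $\Omega$, which yields
\begin{equation}\label{path}
0=\sum_{(k_0,\dots,k_q)}a_{k_0}\bar\Lambda_{k_0k_1}\cdots\bar\Lambda_{k_{q-1}k_q}b_{k_q},
\end{equation}
with $a=\sum_i\zeta^i\bar g_i$, $b=\sum_i\zeta^{-i}\Lambda_i\theta$ and $\bar\Lambda=\sum_i\Lambda_i$.

Choose $\zeta$ with $a\ne0$. Then $\sum_i\zeta^i\Lambda_i$ and its complex conjugate are nonzero, so we can choose $\theta$ with $b\ne0$. The off-diagonal entries of $\bar\Lambda$ are nonnegative and define a strongly connected graph. Let $S$ be the vertex set of a shortest path, possibly of length zero, from the support of $a$ to the support of $b$. Only its first vertex lies in the support of $a$, and only its last lies in the support of $b$. Hence all nonzero terms of \eqref{path} are positive multiples of one complex number, and the path supplies such a term. This contradiction proves the claim.

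The exceptional weights on a given graph are defined by the vanishing of rational functions. We have shown that they meet each ray in the space of off-diagonal weights in a countable set, so they form a null set. Together with Lemmas~\ref{safe}--\ref{red}, this establishes our main result.

\begin{thm}\label{th1}
Let Assumption~\ref{as1} hold. Let the rule be sequential or stochastic, with arbitrary weights, or general periodic, with weights outside a null set that depends on the graph and the rule. Then the rule is safe if and only if it is matched.

If it is mismatched, then for every $1\le P<M$ and almost all nominal sensors in Assumption~\ref{as2}, the tilts with $\tr D>0$ form an open half-space. For each such tilt, the PDKF diverges for all sufficiently small $\eps>0$.
\end{thm}

\begin{remark}
Local observability does not prevent divergence. For fixed $f<1$, the function $\alpha$ is continuous on $[0,\infty)$, so $\Phi$ is continuous in the matrices $H_k^TH_k$. The property $(\one\otimes u)_+\ne0$ used in Section~\ref{mean} persists under small changes of $\Phi$. Each node of a divergent example may therefore be given an additional weak measurement of the whole state.
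\end{remark}

\begin{remark}
With temporally independent regressors of covariance $R_k$, the mean error of partial diffusion LMS evolves by $\mB_i\diag(I-\mu_kR_k)$. Take $\mu_kR_k=I-fA_k$ from a divergent example. Then $0\prec\mu_kR_k\prec I$, and the mean recursion is unstable. This applies to every mismatched rule of Theorem~\ref{th1}.
\end{remark}

\subsection{Mean-Square Performance}
We keep Assumption~\ref{as2} and examine what happens when the drift has the stable sign.

\subsubsection{Two benchmarks}
The matrix $\sum_k(H_k+\eps E_k)^T(H_k+\eps E_k)$ has an eigenvalue $s=O(\eps^2)$. By \eqref{alpha}, $(1-\alpha(s))^2\le s$, so $\beta(s)\ge c/\eps$ for some $c>0$. The MSD of the centralized Kalman filter is at least $\beta(s)$. Given the selections, the PDKF is a linear estimator, so its MSD is at least the centralized one.

For a matched rule the bound is much larger. Let $u$ be a blind unit vector. Since $I-A_{k,i}$ is dominated by the projector onto the row space of $H_k+\eps E_k$, we have $u^T(I-A_{k,i})u\le\delta:=c_1\eps^2$. Here $c_1\ge1$ depends only on the nominal sensors and the tilt. For $0\preceq A\preceq I$,
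\begin{align*}
\|Ax-u\|^2&=(x-u)^TA(x-u)+u^T(I-A)u-x^TA(I-A)x\\
&\le\|x-u\|^2+u^T(I-A)u .
\end{align*}
(This accumulation of squared errors is the device behind the noncommutative union bound \cite{Sen}.) By \eqref{jensen}, a product of $n$ factors $\mB_i\cA_i$ thus moves $\one\otimes u$ by at most $\sqrt{n\delta}$ in $\|\cdot\|_\pi$. For $n\le1/(4\delta)$, the image has Euclidean norm at least $1/2$, and $f^{2n}\ge1/2$. Now \eqref{low} gives
\begin{equation}\label{matchedlow}
\MSD\ge\frac1{8N}\Bigl\lfloor\frac1{4c_1\eps^2}\Bigr\rfloor .
\end{equation}
Lemma~\ref{safe} gives an upper bound of the same order.

\subsubsection{Stable drift}
In a basis that begins with the columns of $\cU$, the matrix $\Xi(0)$ is block upper triangular, with diagonal blocks $I_r$ and $\Xi_2$. Call the nominal system \emph{transversally stable} if $\E[\Xi_2\otimes\Xi_2]$ has spectral radius below one. This says that the noise-free nominal recursion approaches the range of $\cU$ exponentially in mean square. It is an open condition. By Jensen's inequality it makes $\E\,\Xi_2$ stable, so it implies regularity.

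Assume transversal stability and put $\cL(\eps)=\E[\Xi(\eps)\otimes\Xi(\eps)]$. By triangularity, $\cL(0)$ has the semisimple eigenvalue $1$ with eigenvectors $\cU\otimes\cU$, and its other eigenvalues lie inside the unit circle. Since $\cL(0)(X\otimes\cU)=\Phi(0)X\otimes\cU$, its spectral projector $\lim_n\cL(0)^n$ sends $X\otimes\cU$ to $\cU Y^TX\otimes\cU$. The same holds with the factors exchanged. Also,
\[
\cL'(0)(\cU\otimes\cU)=\Phi'(0)\cU\otimes\cU+\cU\otimes\Phi'(0)\cU .
\]
The first block in \eqref{kato} is therefore $I+\Omega\eps(D\otimes I+I\otimes D)+O(\eps^2)$. If $D$ is Hurwitz, then $\cL(\eps)$ is stable for small $\eps>0$, and $\|(I-\cL(\eps))^{-1}\|=O(1/\eps)$.

Sampled once per period, the vectorized covariance of \eqref{err} obeys an affine recursion. Its matrix converges to $\cL(\eps)$, and its input converges to a vector of size $O(1)$. Its limit is thus $O(1/\eps)$, and the intermediate instants obey the same bound. With the centralized lower bound, we obtain
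\begin{equation}\label{good}
\text{transversal stability and Hurwitz }D\ \implies\ \MSD=\Theta(1/\eps).
\end{equation}

\subsubsection{Accurate sensors}
Let $r=1$, with blind unit vector $u$. As the nonzero singular values of $H_k$ grow, $A_k\to uu^T$. In this limit $\cA x$ has the form $\xi\otimes u$, and
\[
\cA\cB_i(\xi\otimes u)=\Bigl(\sum_mu_m^2\hat W_i^{(m)}\xi\Bigr)\otimes u .
\]
The matrices acting on $\xi$ are stochastic with positive diagonal, and take finitely many values. Each link occurs in them with positive probability in each period. Their product over a suitable fixed number of periods is therefore entrywise positive with positive probability. The spread $\max_k\xi_k-\min_k\xi_k$ never increases, and on that event it shrinks by a fixed factor. By independence it decays exponentially in mean square. Transversal stability thus holds in the limit, and hence for all sufficiently accurate sensors.

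\subsubsection{Choosing the probabilities}
Now allow any rank and accuracy. Assume that $N>r$ and that the blind subspace contains no coordinate axis. Take $U$ orthonormal, fix $1\le L<M$, and let $\Delta_1,\dots,\Delta_N$ be traceless diagonal matrices. Let node $l$ independently draw an $L$-subset $\mathcal J$ with probability
\begin{equation}\label{law}
\binom ML^{-1}+\tau\binom{M-2}{L-1}^{-1}\sum_{m\in\mathcal J}(\Delta_l)_{mm}.
\end{equation}
For small $\tau$ this is a probability law, and $\E T_{l,i}=(L/M)I+\tau\Delta_l$.

At $\tau=0$ the rule is matched, so $\E\|\cB_i\cA x\|_\pi^2\le\|x\|_\pi^2$. Equality forces each $x_k$ to be blind and, by strict convexity, $x_k=x_l$ along every link. By compactness, the inequality holds with a factor below one on the $\pi$-orthogonal complement of the range of $\cU$. This proves transversal stability at $\tau=0$, hence for small $\tau$.

At $\tau=0$ we have $Y=\pi\otimes U$ and $D=Y^TG=0$. Let $\col(\Psi_k)=\cA X+G$, where $X$ solves \eqref{cell} at $\tau=0$. Differentiating \eqref{cell} and multiplying by $Y^T$ gives
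\begin{equation}\label{deriv}
\frac{dD}{d\tau}\Big|_{\tau=0}=\sum_lU^T\Delta_lQ_l,\qquad
Q_l=\sum_k\pi_kc_{lk}(\Psi_l-\Psi_k).
\end{equation}
We claim that, for almost every tilt, \eqref{deriv} maps the tuples $(\Delta_l)$ onto $\R^{r\times r}$. The $Q_l$ are linear in the tilt, so the minors of this map are polynomials, and one tilt suffices.

By the hypothesis on the axes, some vector $h$ with $U^Th=0$ has no zero entry. For $l\le r$, prescribe $Q_l$ to have $h$ in column $l$ and zeros elsewhere. Put $Q_{r+1}=-\sum_{l\le r}Q_l$ and let the remaining $Q_l$ be zero. The map $(\Psi_k)\mapsto(Q_l)$ acts on the node index by $(I-C^T)\diag(\pi)$, whose range is $\one^\perp$. So these $Q_l$ arise from some $\Psi$ with $U^T\Psi_k=0$ for all $k$. Put $X=\mB\Psi$ and $G=\Psi-\cA X$. Then \eqref{cell} holds with $D=0$, and $U^T$ annihilates every block of $G$, so $G$ comes from a tilt.

For this tilt take $\Delta_l=0$ for $l>r$. Column $l$ of \eqref{deriv} is then $U^T\Delta_lh$. It is arbitrary, since $\Delta_lh$ is arbitrary for diagonal $\Delta_l$, and subtracting a multiple of $I$ to remove the trace does not change $U^T\Delta_lh$. This proves the claim. For almost every tilt we can therefore arrange $D=-\tau I+O(\tau^2)$, and \eqref{good} applies for every sufficiently small fixed $\tau>0$.

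The following theorem collects the results of this subsection.

\begin{thm}\label{th2}
Under Assumptions~\ref{as1} and \ref{as2}, the following hold as $\eps\downarrow0$.
\begin{enumerate}[(i)]
\item Every matched rule, including full diffusion, has $\MSD=\Theta(\eps^{-2})$. The lower bound \eqref{matchedlow} is uniform over weights and matched rules.
\item Let $P=M-1$, and take a mismatched rule, weights and nominal sensors for which the half-space conclusion of Theorem~\ref{th1} holds. Suppose that the nonzero singular values of the $H_k$ exceed a threshold depending on the network, the rule and the blind direction. Then the PDKF diverges for tilts with $D>0$, and has $\MSD=\Theta(\eps^{-1})$ for tilts with $D<0$.
\item Let $N>r$, and let the blind subspace contain no coordinate axis. For almost every tilt and every $1\le L<M$, some stochastic rule sending exactly $L$ entries per node and instant has $\MSD=\Theta(\eps^{-1})$. The rule is independent of $\eps$ and can be taken arbitrarily close to uniform selection.
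\end{enumerate}
In the stable cases of (ii) and (iii), the centralized Kalman filter also has MSD of order $\eps^{-1}$.
\end{thm}

\section{Numerical Example}
The following example is solved exactly. Let $N=M=2$ and $L=1$, with all weights equal to $1/2$. Put $h=(1,1)^T/\sqrt2$ and $u=(1,-1)^T/\sqrt2$, and take
\[
H_{1,2}=\sqrt s\,(h\cos\varphi\pm u\sin\varphi)^T,\qquad
\E T_{1,2}=\tfrac12\diag(1\pm\tau,\,1\mp\tau),
\]
with $0<\varphi<\pi/2$ and $|\tau|<1$. The network vectors $\col(\mu u+\nu h,\ \mu u-\nu h)$ form an invariant plane of the mean recursion. With $a=\alpha(s)$ and $w=(\sin\varphi,\cos\varphi)^T$, the limiting map on $(\mu,\nu)$ is $fQ$, where
\[
Q=\begin{bmatrix}1&\tau/2\\0&1/2\end{bmatrix}\bigl(I-(1-a)ww^T\bigr).
\]
Its characteristic polynomial is
\begin{equation}\label{char}
\det(\lambda I-Q)=(\lambda-1)\Bigl(\lambda-\frac a2\Bigr)
+\lambda\,\frac{1-a}2\sin\varphi\,(\sin\varphi+\tau\cos\varphi).
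\end{equation}
The vector $\one\otimes u$ corresponds to $(1,0)^T$. It is not an eigenvector, since $Q_{21}\ne0$, so it excites any unstable mode and the argument of Section~\ref{mean} applies. We note three consequences.
\begin{itemize}
\item If $\tan\varphi<-\tau$, then \eqref{char} is negative at $\lambda=1$. For every noise level, the filter diverges when $f$ is close enough to one.
\item Neither the angle nor $1-f$ has to be tiny. Take $H_1=[2\ \ 1]$, $H_2=[1\ \ 2]$ and $\tau=-3/4$, so that each node sends the entry it weights less with probability $7/8$. Then $a\le1/6$, and \eqref{char} becomes $(\lambda-1)(\lambda-a/2)-\lambda(1-a)/16$. This is negative at $\lambda=20/19$. The filter diverges for every $f\in[0.95,1)$.
\item With $\eps=\tan\varphi\to0$, \eqref{char} gives $D=-\tau(1-a)/(2-a)$. The drift has the stable sign exactly when each node favors the entry it weights more.
\end{itemize}

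\section{Conclusion}
For a stable isotropic state model, we determined which sequential and stochastic rules keep the PDKF stable for all constant sensors. The nodes need not send the same entries, but at each instant they must send them with the same probabilities. Equal frequencies over a period are not enough. Mismatch creates a drift along weakly observed directions, which causes divergence with one sign and, under the conditions of Theorem~\ref{th2}, gives the centralized order of accuracy with the other.

The results have three limits. We do not quantify how close to one $f$ must be on a general network, and the probabilities in \eqref{law} are designed with knowledge of all sensors. Safety of matched rules is proved only for the isotropic model. Finally, for general periodic rules we do not know whether the exceptional set of weights is empty.

\end{document}
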